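\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\rgen}{r_{\mathrm{gen}}}
\DeclareMathOperator{\rank}{rank}

\title{Maximal Tensor Rank Meets the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound of \citet{atkinson1979} shows that every $n\times n\times n$ tensor has rank at most $n^2/2+O(n)$, while counting parameters shows that some tensor has rank at least $n^2/3$. For tensors of higher order and for homogeneous polynomials, the best general upper bound is about twice the generic rank. The leading term of the maximal rank has remained open in all three settings. We determine it, over both $\R$ and $\CC$. First, for each $d\ge3$ the maximal rank of an order-$d$ tensor of side $n$ is $n^{d-1}/d+O_d(n^{d-2})$. For $d=3$ it lies between $n^2/3$ and $n^2/3+60n$. Second, for arbitrary sides $2\le n_1\le\dots\le n_d$, the ratio of the maximal rank to the parameter count tends to one whenever $n_1\cdots n_{d-2}\to\infty$. Third, the maximal Waring rank of a form of degree $d$ in $n$ variables is $(1+o(1))\binom{n+d-1}{d}/n$ as $n\to\infty$, uniformly in $d\ge3$. The proofs linearize the decomposition map at a point where its differential is onto but its value has negligible rank. The exact maximal rank is not determined.
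\end{abstract}

\section{Introduction}
\label{sec:intro}

The rank of a tensor is the least number of products $a_1\otimes\dots\otimes a_d$ that add up to it. For $d=3$ it is the number of multiplications in an optimal bilinear algorithm for a family of bilinear forms \citep{bcs1997}. Its symmetric analogue, the Waring rank, is the least number of powers of linear forms needed to represent a polynomial. A generic matrix has the largest rank that its size allows, but a special tensor can have larger rank than a generic one. The generic rank is well understood. Much less is known about the \emph{maximal} rank, the number of terms that suffices for every tensor of a given size.

For $n\times n\times n$ tensors, a parameter count gives the lower bound $n^3/(3n-2)$ \citep{howell1978}. Its ceiling is the complex generic rank for $n\ne3$ \citep{strassen1983,lickteig1985}. The best upper bound that we know of for large $n$ is $n^2/2+O(n)$ \citep{atkinson1979,atkinson1980}. In any format, \citet{blekherman2015} bound the maximal rank by twice the generic rank. This leaves three questions. What is the leading constant for cubical tensors, where the known bounds differ by a factor $3/2$ in order three and by a factor $2$ in higher order? For which other formats does the parameter count give the leading term? And is the factor $2$ needed for Waring rank?

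Our approach has a parallel in the study of low-rank adaptation (LoRA) by \citet{park2026}. That paper works in a model linearized at a base point. It measures capacity by the ratio $\rho$ of the dimension of the low-rank manifold to the number of scalar targets, and it locates a threshold $\rho=C^*$ by studying a linear operator on the tangent space. Maximal rank can be posed in the same terms, with the advantage that we may choose the base point. Rank is invariant under scaling, so one base point with a surjective tangent operator gives a decomposition of \emph{every} tensor, at the extra cost of subtracting the tensor that the base point represents (Lemma~\ref{lem:linear}). At a generic base point this doubles the number of terms. We construct base points with $\rho\to1$ at which the extra cost is negligible.

This answers the three questions with $C^*\to1$. Cubical tensors of order $d$ have maximal rank $n^{d-1}/d+O_d(n^{d-2})$ (Theorem~\ref{thm:cube}). The parameter count gives the leading term in every format in which the product of all sides but the two largest tends to infinity (Theorem~\ref{thm:formats}). It also gives the leading term of the maximal Waring rank as the number of variables grows (Theorem~\ref{thm:waring}). In particular, any $n$ real or complex bilinear forms in $n+n$ variables can be evaluated with $n^2/3+O(n)$ nonscalar multiplications, and no smaller leading constant is possible for bilinear algorithms.

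Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} introduces the notation. Section~\ref{sec:theory} states the results and explains the constructions. Section~\ref{sec:compare} evaluates the bounds at finite sizes, and Sections~\ref{sec:limitations} and~\ref{sec:conclusion} describe what remains open and conclude. Complete proofs are in the appendices.

\section{Related work}
\label{sec:related}

\paragraph{Maximal rank.}
Over $\CC$, \citet{atkinson1979} and \citet{atkinson1980} bound the rank of an $n\times n\times n$ tensor by $n(n+1)/2$. \citet{sumi2010} give real counterparts of their results. The bound of \citet{blekherman2015} holds over both fields, and \citet{bhmt2018} lower it by one for complex homogeneous varieties. The bounds of \citet{jelisiejew2014} and \citet{ballico2017} for Waring rank are stronger in some small cases. The known asymptotic answers concern thin formats, and there the maximal rank does exceed the generic rank by a constant factor. The factor is $3/2$ for $2\times n\times n$ tensors \citep{jaja1979}, $2$ for binary forms, and $3/2$ for complex ternary forms \citep{deparis2016}.

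\paragraph{Generic rank.}
The generic rank is the least number of tangent spaces that span the ambient space. It has been computed or estimated in this way by \citet{strassen1983}, \citet{lickteig1985}, \citet{alexander1995} and \citet{aop2009}. We use three tools from this literature. Lemma~\ref{lem:fibers} is a statement of the kind treated by the splitting method of \citet{aop2009}. Error-correcting codes were used to produce independent tangent spaces by \citet{cgg2002}. Lemma~\ref{lem:translates} is the stationarity argument of \citet{blomenhofer2023}, which builds on \citet{adlandsvik1987}. We prove the versions that we need. The new requirement here is that the points of tangency must also add up to a tensor of small rank.

\paragraph{Linearized models.}
\citet{park2026} proposes the dimension of the low-rank manifold as the measure of LoRA capacity, in place of the symmetric count of \citet{jang2024lora}. We share this viewpoint and adopt the notation $\rho$, $C^*$, but use no theorem from either paper. In lazy training, a network is often started at zero output by duplicating each neuron with the opposite sign \citep{chizat2019}. For tensors, that device gives exactly the bound of \citet{blekherman2015}. Our base points reach zero output with a vanishing proportion of additional terms.

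\section{Setup and background}
\label{sec:setup}

Let $\F$ be $\R$ or $\CC$. Statements hold for both fields unless one is named. We write $e_0,\dots,e_{n-1}$ for the standard basis of $\F^n$ and $\one$ for the all-ones vector.

\paragraph{Tensors and forms.}
In $V=\F^{n_1}\otimes\dots\otimes\F^{n_d}$, an element has rank one if it is a nonzero product $p=a_1\otimes\dots\otimes a_d$. A \emph{fiber in direction $i$} is a subspace
\[
L_i(p)=a_1\otimes\dots\otimes a_{i-1}\otimes\F^{n_i}\otimes a_{i+1}\otimes\dots\otimes a_d,
\]
and the tangent space at $p$ is $T_p=L_1(p)+\dots+L_d(p)$. In the space $V$ of forms of degree $d$ in $n$ variables, an element has rank one if it is a nonzero $p=c\,\ell^d$ with $c\in\F$ and $\ell$ linear. Here $T_p$ consists of the products of $\ell^{d-1}$ with linear forms. Put $D=\dim V$ and $N=\dim T_p$, so that
\[
D=\prod_i n_i,\quad N=1+\sum_i(n_i-1)\quad\text{for tensors},
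\qquad
D=\binom{n+d-1}{d},\quad N=n\quad\text{for forms}.
\]
The group $G=\prod_i\mathrm{GL}_{n_i}(\F)$, respectively $G=\mathrm{GL}_n(\F)$, acts irreducibly on $V$. It preserves the set of rank-one elements, and $T_{\gamma p}=\gamma T_p$ for $\gamma\in G$.

The rank of $A\in V$ is the least number of rank-one elements with sum $A$, and $\rmax$ is the largest rank in $V$. For $V=(\F^n)^{\otimes d}$ we write $\rmax(n;d)$. Applying linear maps to the factors cannot increase rank, so $\rmax(n;d)$ is nondecreasing in $n$.

\paragraph{The parameter count.}
Let $\Phi_r$ be the polynomial map that sends the parameters of $r$ terms to their sum. At nonzero terms $p_1,\dots,p_r$, its differential, the \emph{tangent operator}, has image $T_{p_1}+\dots+T_{p_r}$. The differential has rank at most $rN$ everywhere. If $\rho:=rN/D<1$, the image of $\Phi_r$ therefore has measure zero by Sard's theorem. Hence
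\begin{equation}
C^*:=\frac{\rmax\,N}{D}\ \ge\ 1.
\label{eq:count}
\end{equation}

\paragraph{Existing upper bounds.}
A rank is \emph{typical} if it is attained on a nonempty open set. Over $\CC$ there is only one, the generic rank $\rgen$. Every typical rank lies between $D/N$ and $\rmax$. The bounds recalled in Section~\ref{sec:related} give $C^*\le3/2+o(1)$ for $n\times n\times n$ tensors. They give $C^*\le2+o(1)$ for cubical tensors of fixed order $d\ge4$ and for forms of fixed degree $d\ge3$.

\section{Sharp asymptotics for the maximal rank}
\label{sec:theory}

We first reduce the problem to the choice of a base point. We then construct base points for cubical tensors, for general formats, and for forms.

\subsection{Linearizing at a base point of small rank}
\label{ssec:linear}

\begin{lemma}[Linearization]
\label{lem:linear}
Let $p_1,\dots,p_r\in V$ have rank one, and let $E_1,\dots,E_e$, with $e\ge0$, be linear subspaces whose elements all have rank at most one. If $\sum_iT_{p_i}+\sum_jE_j=V$, then
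\[
\rmax\le r+e+\rank(p_1+\dots+p_r).
\]
\end{lemma}

With generic $p_i$ and $e=0$, this is the argument of \citet{blekherman2015}. To improve on it we need a long decomposition of a tensor of small rank. Convolution supplies one. Put
\[
Z_{m,d}=\{\xi\in\Z_m^d:\ \xi_1+\dots+\xi_d=0\},
\qquad
K_{m,d}=\sum_{\xi\in Z_{m,d}}e_{\xi_1}\otimes\dots\otimes e_{\xi_d}.
\]
The sum has $m^{d-1}$ terms, and any $d-1$ coordinates of $\xi$ determine the remaining one. The following bound is classical.

\begin{lemma}
\label{lem:conv}
For $d\ge3$, the tensor $K_{m,d}$ has rank at most $m$ over $\CC$ and at most $(d-1)m$ over $\R$.
\end{lemma}

The Kronecker product of this decomposition with a generic one already has a surjective tangent operator.

\begin{proposition}[Product bound]
\label{prop:product}
Let $t$ be the generic rank of $(\CC^q)^{\otimes3}$. Over $\CC$, we have $\rmax(qm;3)\le t(m^2+m)$ for every $m\ge1$.
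\end{proposition}

Taking $q=m=\lceil\sqrt n\,\rceil$ and using Lickteig's value of $t$ gives $n^2/3+O(n^{3/2})$. Appendix~\ref{app:linear} proves the three statements of this subsection.

\subsection{Cubical tensors}
\label{ssec:cube}

The product construction wastes parameters. It divides the tensor into cells of side $q$, and in each cell the $d$ fibers belonging to one term all meet in a line. This loses a fraction of order $1/q$. We remove the loss by letting the small factors vary with $\xi$. Most cells then receive unrelated fibers from the $d$ directions, and unrelated fibers can fill a cell of constant size exactly.

\begin{lemma}[Balanced fibers]
\label{lem:fibers}
Let $q=3$ if $d=3$, and let $q=3d$ if $d\ge4$. Then $(\R^q)^{\otimes d}$ is a direct sum of fibers, with exactly $q^{d-1}/d$ of them in each direction.
\end{lemma}

The dependence on $\xi$ must not raise the rank of the sum by much. We arrange this by making each coefficient a product of functions of single coordinates $\xi_i$. Such weights only rescale the slices of $K_{m,d}$.

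\begin{theorem}[Cubical tensors]
\label{thm:cube}
For every $d\ge3$ there is a constant $c_d$ such that, over $\R$ and over $\CC$, and for all $n\ge1$,
\[
\frac{n^{d-1}}{d}\ \le\ \rmax(n;d)\ \le\ \frac{n^{d-1}}{d}+c_d\,n^{d-2}.
\]
For $d=3$ we have $\rmax(3m;3)\le3m^2+171m$, and one may take $c_3=60$.
\end{theorem}

The order of the error term is optimal, since the lower bound $D/N$ already exceeds $n^{d-1}/d$ by at least $(d-1)n^{d-2}/d^2$. The theorem also confines all real typical ranks of $n\times n\times n$ tensors to an interval of length $60n$. The proofs are in Appendix~\ref{app:cube}.

\subsection{General formats}
\label{ssec:formats}

For other formats we build the base point from many copies of one small configuration, moved into general position by $G$.

\begin{lemma}[Generic translates]
\label{lem:translates}
Let $U\subseteq V$ be a subspace of dimension $u\ge1$. Then $V$ is the sum of at most $D/u+u$ subspaces of the form $\gamma U$ with $\gamma\in G$.
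\end{lemma}

\begin{proposition}[Replicating a configuration]
\label{prop:replicate}
Let $p_1,\dots,p_g\in V$ have rank one. Suppose that their sum has rank at most $h$, and that $\dim\sum_iT_{p_i}\ge u$ for an integer $u\ge1$. Then $\rmax\le(g+h)(D/u+u)$, and consequently
\begin{equation}
C^*\le\Bigl(1+\frac hg\Bigr)\Bigl(\frac{gN}{u}+\frac{g^2N^2}{D}\Bigr).
\label{eq:replicate}
\end{equation}
\end{proposition}

We therefore want $h\ll g$ and $u\approx gN$, with $g$ small compared with $\sqrt D/N$. The terms of $K_{m,3}$ serve when three sides are large. A Hamming code serves when there are many sides.

\begin{theorem}[General formats]
\label{thm:formats}
For every $\eta>0$ there is $M_0$ with the following property. If $d\ge3$, $2\le n_1\le\dots\le n_d$ and $n_1\cdots n_{d-2}\ge M_0$, then every real or complex $n_1\times\dots\times n_d$ tensor has rank at most
\[
(1+\eta)\,\frac{n_1\cdots n_d}{n_1+\dots+n_d-d+1}.
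\]
\end{theorem}

The constant $M_0$ does not depend on $d$, so the theorem covers $2\times\dots\times2$ tensors of growing order. Its hypothesis cannot be weakened to $D\ge M_0$, because $2\times n\times n$ tensors have $D/N=n$ and $\rmax=\lfloor3n/2\rfloor$ \citep{jaja1979}. The proofs are in Appendix~\ref{app:formats}.

\subsection{Waring rank}
\label{ssec:waring}

Proposition~\ref{prop:replicate} also applies to forms. In large degree we use $d+2$ collinear points. In bounded degree we use a symmetric version of $K_{m,d}$.

\begin{theorem}[Waring rank]
\label{thm:waring}
Consider real or complex forms of degree $d\ge3$ in $n$ variables.
\begin{enumerate}
\item[(a)] As $n\to\infty$, we have $\rmax=(1+o(1))\,\frac1n\binom{n+d-1}{d}$, uniformly in $d$.
\item[(b)] For fixed $n\ge4$, we have $\limsup_{d\to\infty}C^*\le n/(n-1)$.
\end{enumerate}
\end{theorem}

For example, every cubic form is a linear combination of $(1+o(1))n^2/6$ cubes of linear forms. The expression $n/(n-1)$ in part (b) agrees with the known complex limits $2$ and $3/2$ for $n=2$ and $n=3$. The proof is in Appendix~\ref{app:waring}.

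\section{Comparison at finite sizes}
\label{sec:compare}

Table~\ref{tab:compare} evaluates the bounds for complex tensors of order three. The product bound improves on $n(n+1)/2$ at sizes as small as $n=20$. Theorem~\ref{thm:cube} has a larger constant and takes over for large $n$.

\begin{table}[ht]
\centering
\small
\caption{Bounds on the maximal rank of complex $n\times n\times n$ tensors. The generic rank $\lceil n^3/(3n-2)\rceil$ is a lower bound. Every entry is the value of a stated formula.}
\label{tab:compare}
\begin{tabular}{rrrrl}
\toprule
$n$ & generic rank & $n(n+1)/2$ & new bound & obtained from\\
\midrule
20 & 138 & 210 & 200 & Proposition~\ref{prop:product}, $q=5$, $t=10$\\
100 & 3{,}356 & 5{,}050 & 3{,}960 & Proposition~\ref{prop:product}, $q=10$, $t=36$\\
900 & 270{,}201 & 405{,}450 & 285{,}510 & Proposition~\ref{prop:product}, $q=30$, $t=307$\\
90{,}000 & 2{,}700{,}020{,}001 & 4{,}050{,}045{,}000 & 2{,}705{,}130{,}000 & Theorem~\ref{thm:cube}\\
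\bottomrule
\end{tabular}
\end{table}

In some formats the remaining gap is much smaller. If $d=2^j-1\ge3$, the Hamming code is perfect and no replication is needed. Appendix~\ref{app:proof-formats} shows that
\begin{equation}
\frac{2^d}{d+1}\ \le\ \rmax(2;d)\ \le\ \frac{2^d}{d+1}+d+1.
\label{eq:qubits}
\end{equation}
For $d=15$ the maximal rank thus lies between $2048$ and $2064$, whereas twice the generic rank is $4096$.

\section{Limitations}
\label{sec:limitations}

The theorems determine leading terms. They do not decide whether $\rmax(n;3)$ exceeds the generic rank for large $n$, and we have not optimized the constants $c_d$. For forms in a fixed number $n\ge4$ of variables, Theorem~\ref{thm:waring}(b) is only an upper bound, and we do not know whether $n/(n-1)$ is sharp.

Lemma~\ref{lem:linear} uses the implicit function theorem, so the proofs do not apply over $\mathbb Q$ or over a fixed finite field. The resulting decompositions may contain large terms that nearly cancel. We make no claim about their conditioning or about the cost of computing them.

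\section{Conclusion}
\label{sec:conclusion}

Comparing manifold dimension with the number of targets gives the leading term of the rank of the worst tensor, as it does for a generic one. This holds for cubical tensors with an error of optimal order (Theorem~\ref{thm:cube}), for all formats with $n_1\cdots n_{d-2}\to\infty$ (Theorem~\ref{thm:formats}), and for forms in many variables (Theorem~\ref{thm:waring}). In these settings the factor two in the general bound comes from linearizing at a generic point, and it disappears at a suitable point of small rank. The size of $\rmax-\rgen$ remains open.

\newpage
\appendix

\section{Proofs for the linearization (Section~\ref{ssec:linear})}
\label{app:linear}

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $\theta_0$ be parameters for $p_1,\dots,p_r$, and put $A_0=\Phi_r(\theta_0)=\sum_ip_i$. Consider the polynomial map
\[
\Psi(\theta,v_1,\dots,v_e)=\Phi_r(\theta)+v_1+\dots+v_e,\qquad v_j\in E_j.
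\]
Every value of $\Psi$ has rank at most $r+e$. Its differential at $(\theta_0,0,\dots,0)$ has image $\sum_iT_{p_i}+\sum_jE_j=V$. By the implicit function theorem, the image of $\Psi$ contains a neighborhood of $A_0$.

Given $A\in V$, choose $\varepsilon>0$ so small that $A_0+\varepsilon A$ lies in this neighborhood. Then
\[
\rank A=\rank(\varepsilon A)\le\rank(A_0+\varepsilon A)+\rank(-A_0)\le r+e+\rank A_0.
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conv}}

Over $\CC$, let $\omega$ be a primitive $m$th root of unity and put $v_j=\sum_y\omega^{jy}e_y$. Orthogonality of characters gives $K_{m,d}=\frac1m\sum_{j\in\Z_m}v_j^{\otimes d}$.

Over $\R$, let $h=(d-1)(m-1)+1\le(d-1)m$, and choose distinct nonzero reals $\tau_1,\dots,\tau_h$. The Vandermonde matrix is invertible, so there are $w_1,\dots,w_h\in\R^m$ with
\[
\sum_{k=1}^h\tau_k^j\,w_k=e_{(-j)\bmod m}\qquad(0\le j<h).
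\]
Put $v_k=\sum_{y=0}^{m-1}\tau_k^ye_y$. The entry of $\sum_kv_k^{\otimes(d-1)}\otimes w_k$ at $(y_1,\dots,y_d)$ is coordinate $y_d$ of the displayed vector for $j=y_1+\dots+y_{d-1}$. It is $1$ if $m$ divides $y_1+\dots+y_d$, and $0$ otherwise. The sum is therefore $K_{m,d}$. \hfill$\square$

\subsection{Cells}
\label{app:cells}

The next two constructions share the following notation. Write $Z=Z_{m,d}$ and identify $\F^{qm}$ with $\F^q\otimes\F^m$. Then $V=(\F^{qm})^{\otimes d}$ is the direct sum of the \emph{cells}
\[
V_x=\bigotimes_{j=1}^d(\F^q\otimes e_{x_j})\cong(\F^q)^{\otimes d},\qquad x\in\Z_m^d.
\]
Let $x^{(i)}$ be the unique element of $Z$ that agrees with $x$ outside coordinate $i$.

Suppose that nonzero vectors $a^s_j(\xi)\in\F^q$ are given for $1\le s\le t$, $1\le j\le d$ and $\xi\in Z$. They define $tm^{d-1}$ rank-one tensors, whose tangent spaces have a sum $\mathcal T$:
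\begin{equation}
p_{s,\xi}=\bigotimes_{j=1}^d\bigl(a^s_j(\xi)\otimes e_{\xi_j}\bigr),
\qquad
\mathcal T=\sum_{s,\xi}T_{p_{s,\xi}}.
\label{eq:points}
\end{equation}
If we replace the $i$th factor of $p_{s,x^{(i)}}$ by any element of $\F^q\otimes e_{x_i}$, we get an element of $\mathcal T\cap V_x$. Thus $\mathcal T\cap V_x$, viewed in $(\F^q)^{\otimes d}$, contains the $dt$ fibers
\begin{equation}
L_i\bigl(a^s_1(x^{(i)})\otimes\dots\otimes a^s_d(x^{(i)})\bigr),
\qquad 1\le i\le d,\quad 1\le s\le t.
\label{eq:cellfibers}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:product}}

Since $t$ is the generic rank of $(\CC^q)^{\otimes3}$, the image of $\Phi_t$ contains an open set. By Sard's theorem its differential is onto at some point, and hence on a nonempty open set of points. So there are nonzero tensors $a_1^s\otimes a_2^s\otimes a_3^s$, $1\le s\le t$, whose tangent spaces span $(\CC^q)^{\otimes3}$.

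Take $a_j^s(\xi)=a_j^s$ in \eqref{eq:points}. For every $x$, the fibers \eqref{eq:cellfibers} span the cell $V_x$, so $\mathcal T=V$. For each $s$, the sum $\sum_\xi p_{s,\xi}$ is the image of $K_{m,3}$ under the linear maps $e_y\mapsto a_j^s\otimes e_y$ on the three factors. It has rank at most $m$ by Lemma~\ref{lem:conv}. Lemma~\ref{lem:linear} now gives $\rmax\le tm^2+tm$. \hfill$\square$

\section{Proofs for cubical tensors (Section~\ref{ssec:cube})}
\label{app:cube}

\subsection{Proof of Lemma~\ref{lem:fibers}}

\paragraph{Step 1: Nine explicit fibers.}
In Steps 1 and 2 we number the basis of $\R^3$ as $e_1,e_2,e_3$. Let $H$ be the span of $e_1$ and $e_2$, and put
\[
f_0=e_1-e_2,\qquad f_1=e_1,\qquad f_2=e_2,\qquad f_3=-e_1-e_2,\qquad z_s=\one+e_s\quad(s=1,2,3).
\]
Any two of $f_0,\dots,f_3$ form a basis of $H$. Up to a scalar, the only linear relation among $f_1,f_2,f_3$ is $f_1+f_2+f_3=0$. The vectors $z_1,z_2,z_3$ form a basis of $\R^3$. Consider the fibers
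\begin{align*}
\text{direction 1:}&\quad \R^3\otimes f_s\otimes z_s\quad(s=1,2,3),\\
\text{direction 2:}&\quad f_s\otimes\R^3\otimes e_s\quad(s=1,2,3),\\
\text{direction 3:}&\quad f_0\otimes e_3\otimes\R^3,\qquad e_3\otimes f_0\otimes\R^3,\qquad e_3\otimes e_3\otimes\R^3.
\end{align*}
Their dimensions add up to $27$. The case $d=3$ follows if every trilinear form $P$ that vanishes on all nine is zero.

\paragraph{Step 2: They span.}
For $x,y\in H$, let $[x,y]$ be their determinant in the basis $e_1,e_2$. The fibers in direction 2 give linear forms $\beta_s$ on $H$ with
\[
P(x,y,e_s)=[x,f_s]\,\beta_s(y)\qquad(x,y\in H).
\]
The fibers in direction 1 then give, for $k=1,2,3$ and all $x\in H$,
\[
0=P(x,f_k,z_k)=\Bigl[x,\ \sum_{s=1}^3(1+\delta_{ks})\,\beta_s(f_k)\,f_s\Bigr].
\]
The vector in the second argument is therefore zero. Hence $(1+\delta_{ks})\beta_s(f_k)$ is a number $\lambda_k$ independent of $s$. With $\Lambda=\lambda_1+\lambda_2+\lambda_3$ we obtain
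\[
0=\beta_s(f_1+f_2+f_3)=\Lambda-\lambda_s/2\qquad(s=1,2,3).
\]
Adding these equations gives $\Lambda=0$. So every $\lambda_s$ and every $\beta_s$ vanishes, and $P=0$ on $H\times H\times\R^3$.

Next, the form $x\mapsto P(x,e_3,e_s)$ vanishes at $f_s$ and at $f_0$, hence on $H$. Thus $P=0$ on $H\times\R^3\times\R^3$. Finally, the form $y\mapsto P(e_3,y,z_s)$ vanishes at $f_s$, $f_0$ and $e_3$, which form a basis of $\R^3$. Since the $z_s$ also form a basis, $P=0$.

\paragraph{Step 3: Higher order.}
Let $d\ge4$ and $q=3d$. We show by induction on $k=3,\dots,d$ that $(\R^q)^{\otimes k}$ contains a family of fibers whose sum is direct, with $q^{k-1}/d$ fibers in each of the $k$ directions.

For $k=3$, write $\R^q=\R^3\otimes\R^d$. If $L$ is one of the nine fibers above, then $L\otimes(\R^d)^{\otimes3}$ is a direct sum of $d^2$ fibers of $(\R^q)^{\otimes3}$ in the same direction. This gives $3d^2$ fibers in each direction, with direct sum. We keep $q^2/d=9d\le3d^2$ in each direction.

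Suppose that the family has been found for some $k<d$, and let $W$ be its sum. Then $\dim W=kq^k/d$, so $W$ has codimension at least $q^k/d$. Choose $q^k/d$ coordinate tensors $p$ that are linearly independent modulo $W$. In $(\R^q)^{\otimes(k+1)}$, take the fibers $p\otimes\R^q$, together with the fibers $L\otimes e_j$ for $L$ in the old family and $0\le j<q$. Their sum is direct, and there are $q^k/d$ in each direction.

At $k=d$ the sum has dimension $q^d$, so it is the whole space. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cube}}

The lower bound follows from \eqref{eq:count} and $N\le dn$. For the upper bound, let $q$ be as in Lemma~\ref{lem:fibers}, put $t=q^{d-1}/d$, and assume first that $n=qm$. We use the notation of Appendix~\ref{app:cells}. All vectors chosen below are real, so the construction serves for both fields.

\paragraph{Step 1: The base point.}
Introduce parameters $\phi^s_{ji}(y)\in\R^q$ for $1\le s\le t$, $1\le i,j\le d$ and $y\in\Z_m$. With $\odot$ denoting the entrywise product, set
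\begin{equation}
a_j^s(\xi)=\phi^s_{j1}(\xi_1)\odot\phi^s_{j2}(\xi_2)\odot\dots\odot\phi^s_{jd}(\xi_d),
\label{eq:twist}
\end{equation}
and define $p_{s,\xi}$ and $\mathcal T$ by \eqref{eq:points}.

\paragraph{Step 2: Cells outside $Z$.}
Fix $x\notin Z$. Each fiber in \eqref{eq:cellfibers} is spanned by $q$ tensors, obtained by putting the standard basis vectors in position $i$. Let $\Delta_x(\phi)$ be the determinant of these $dtq=q^d$ tensors. It is a polynomial in the parameters, and we claim that it is not the zero polynomial.

For $j\ne i$, let $b^s_{ji}$ be the $j$th factor of the $s$th fiber in direction $i$ provided by Lemma~\ref{lem:fibers}. Let $x_i'$ be the $i$th coordinate of $x^{(i)}$. Since $x\notin Z$, we have $x_i'\ne x_i$ for every $i$. We may therefore choose parameters with
\[
\phi^s_{ji}(x_i)=\one\quad\text{for all }s,j,i,
\qquad
\phi^s_{ji}(x_i')=b^s_{ji}\quad\text{for all }s\text{ and }j\ne i.
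\]
By \eqref{eq:twist}, this choice gives $a_j^s(x^{(i)})=b^s_{ji}$ for $j\ne i$. The fibers \eqref{eq:cellfibers} are then exactly those of Lemma~\ref{lem:fibers}, so $\Delta_x\ne0$ at this choice. This proves the claim.

A finite product of nonzero real polynomials is nonzero. We can thus fix one real $\phi$, with all entries nonzero, such that $\Delta_x(\phi)\ne0$ for every $x\notin Z$. All $p_{s,\xi}$ are then nonzero, and
\[
\mathcal T\ \supseteq\ V':=\bigoplus_{x\notin Z}V_x.
\]

\paragraph{Step 3: Cells in $Z$.}
For $k_2,\dots,k_d\in\{0,\dots,q-1\}$ and $x_3,\dots,x_d\in\Z_m$, consider the fiber
\[
E=\F^{qm}\otimes(e_{k_2}\otimes\one)\otimes(e_{k_3}\otimes e_{x_3})\otimes\dots\otimes(e_{k_d}\otimes e_{x_d}).
\]
There are $e=q^{d-1}m^{d-2}$ such fibers. The element of $E$ with first factor $e_{k_1}\otimes e_{x_1}$ is
\[
\sum_{x_2\in\Z_m}\ \bigotimes_{j=1}^d(e_{k_j}\otimes e_{x_j}).
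\]
Exactly one summand has $x\in Z$, and the others lie in $V'$. Every coordinate tensor in a cell $V_x$ with $x\in Z$ occurs as such a summand. Hence $\mathcal T$ and these $e$ fibers together span $V$.

\paragraph{Step 4: The rank of the sum.}
For $k=(k_1,\dots,k_d)\in\{0,\dots,q-1\}^d$, put
\[
w_i^{s,k}(y)=\prod_{j=1}^d\bigl(\phi^s_{ji}(y)\bigr)_{k_j}.
\]
By \eqref{eq:twist}, $\prod_j(a_j^s(\xi))_{k_j}=\prod_iw_i^{s,k}(\xi_i)$. Expanding each $a_j^s(\xi)$ in the standard basis therefore gives
\[
\sum_{s,\xi}p_{s,\xi}
=\sum_{s=1}^t\sum_k\ \sum_{\xi\in Z}\ \bigotimes_{i=1}^d\bigl(w_i^{s,k}(\xi_i)\,e_{k_i}\otimes e_{\xi_i}\bigr).
\]
For fixed $s$ and $k$, the inner sum is the image of $K_{m,d}$ under the linear maps $e_y\mapsto w_i^{s,k}(y)\,e_{k_i}\otimes e_y$ on the $d$ factors. By Lemma~\ref{lem:conv}, the whole sum has rank at most $tq^d(d-1)m$.

\paragraph{Step 5: Counting terms.}
Lemma~\ref{lem:linear} and Steps 3 and 4 give
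\[
\rmax(qm;d)\le\frac{(qm)^{d-1}}{d}+q^{d-1}m^{d-2}+tq^d(d-1)m.
\]
For general $n$, take $m=\lceil n/q\rceil$ and use monotonicity in $n$. Since $q$ and $t$ depend only on $d$, and $d\ge3$, the right side is $n^{d-1}/d+O_d(n^{d-2})$.

For $d=3$ we have $q=t=3$, and the bound reads $3m^2+9m+162m$. With $m\le(n+2)/3$, this is at most $(n^2+175n+346)/3$, which is at most $n^2/3+60n$ when $n\ge70$. For $n<70$, the trivial bound $\rmax(n;3)\le n^2$ suffices. \hfill$\square$

\section{Proofs for general formats (Section~\ref{ssec:formats})}
\label{app:formats}

\subsection{Proof of Lemma~\ref{lem:translates}}

We follow the stationarity argument of \citet{blomenhofer2023}. Each power of $G$ is a Zariski open subset of an affine space over an infinite field. Its nonempty Zariski open subsets are therefore dense, and finitely many of them have a common point.

Let $\sigma_k$ be the largest dimension of a sum of $k$ translates of $U$. Put $\sigma_0=0$ and $\alpha_k=\sigma_k-\sigma_{k-1}$, so that $\alpha_1=u$. Call a finite family $(\gamma_i)$ in $G$ \emph{general} if $W_I=\sum_{i\in I}\gamma_iU$ has dimension $\sigma_{|I|}$ for every set $I$ of indices. This is a nonempty Zariski open condition, and it is preserved by a common left translation. So general families of every length exist with $\gamma_0=1$. For such a family and $0\notin I$,
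\begin{equation}
\dim(U\cap W_I)=u-\alpha_{|I|+1}.
\label{eq:intersection}
\end{equation}
In particular, the sequence $\alpha_k$ is nonincreasing.

\paragraph{Step 1: If $0<\alpha_k<u$, then $\alpha_{k+1}<\alpha_k$.}
Suppose instead that $\alpha_{k+1}=\alpha_k$. Note that $k\ge2$. Take a general family $(1,\gamma_1,\dots,\gamma_{2k-2})$. By \eqref{eq:intersection}, the space $U\cap W_I$ does not change when a set $I$ of $k-1$ nonzero indices is enlarged by one nonzero index. Any two sets of size $k-1$ are linked by exchanges of single elements. Hence $U\cap W_I$ is the same nonzero subspace $Y$ for all of them.

Let $I=\{1,\dots,k-1\}$ and $J=\{k,\dots,2k-2\}$. For $\gamma\in G$, replace $\gamma_j$ by $\gamma^{-1}\gamma_j$ for all $j\in J$. The new family is general for all $\gamma$ in a Zariski open set, which is nonempty because it contains $1$. For such $\gamma$, the previous paragraph applied to the new family gives
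\[
Y=U\cap W_I=U\cap\gamma^{-1}W_J,
\]
so $\gamma Y\subseteq W_J$. This inclusion is a Zariski closed condition on $\gamma$, so it holds on all of $G$. Irreducibility of $V$ forces $W_J=V$. Then $\sigma_{k-1}=D$ and $\alpha_k=0$, a contradiction.

\paragraph{Step 2: Counting the translates.}
At most $D/u$ indices have $\alpha_k=u$. By Step 1, at most $u-1$ have $0<\alpha_k<u$. Thus $\alpha_{k+1}=0$ for some $k\le D/u+u$. Choose $k$ translates whose sum $W$ has dimension $\sigma_k$. Since $\sigma_{k+1}=\sigma_k$, the space $W$ contains every translate of $U$. By irreducibility, $W=V$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:replicate}}

Choose a $u$-dimensional subspace $U$ of $\sum_iT_{p_i}$. Lemma~\ref{lem:translates} gives $\gamma_1,\dots,\gamma_k$ with $k\le D/u+u$ and $\sum_j\gamma_jU=V$. The tangent spaces at the $kg$ points $\gamma_jp_i$ then span $V$, and the sum of these points has rank at most $kh$. Lemma~\ref{lem:linear} gives $\rmax\le k(g+h)$. Multiplying by $N/D$ and using $u\le gN$ gives \eqref{eq:replicate}. \hfill$\square$

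\subsection{Proof of Theorem~\ref{thm:formats}}
\label{app:proof-formats}

Choose $0<\varepsilon<1/2$ with $(1+\varepsilon)\bigl((1-\varepsilon)^{-1}+\varepsilon\bigr)\le1+\eta$. Fix an integer $m\ge2/\varepsilon$ and an integer $k=2^j-1\ge3$ with $(k+1)^2/2^k\le\varepsilon$. Write $M=n_1\cdots n_{d-2}$. Below, ``large $M$'' refers to a threshold that depends only on $\varepsilon$, $m$ and $k$.

\paragraph{Step 1: One dominant side.}
Put $N'=N-n_d=\sum_{i<d}(n_i-1)$. Expanding a tensor in the standard bases of its first $d-1$ factors gives $\rmax\le D/n_d$, so $C^*\le1+N'/n_d$. This settles the case $N'\le\varepsilon n_d$.

Otherwise $N\le(1+1/\varepsilon)N'\le(1+1/\varepsilon)\,d\,n_{d-1}$. Also $N\le d\,n_d$ and $M\ge2^{d-2}$. Hence
\[
\frac{N^2}{D}\le\Bigl(1+\frac1\varepsilon\Bigr)\frac{d^2}{M}
\le\Bigl(1+\frac1\varepsilon\Bigr)\frac{(2+\log_2M)^2}{M}.
\]
For large $M$ we thus have $g^2N^2/D\le\varepsilon$ whenever $g\le\max(2^k,m^2)$. By \eqref{eq:replicate}, it remains to find a configuration of such a size $g$ with $h\le\varepsilon g$ and $u\ge(1-\varepsilon)gN$.

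Both configurations below consist of coordinate tensors. The tangent space at a coordinate tensor is spanned by the $N$ coordinate tensors whose indices differ from its index in at most one position.

\paragraph{Step 2: The case $d\ge k$.}
Let $\mathcal H\subseteq\{0,1\}^k$ be the binary Hamming code. It is a linear code with $g=2^k/(k+1)$ words and minimum distance $3$, and its dual $\mathcal H^\perp$ has $k+1$ words. For $c\in\mathcal H$, put
\[
p_c=e_{c_1}\otimes\dots\otimes e_{c_k}\otimes e_0^{\otimes(d-k)}.
\]
The balls of radius one about these indices are disjoint, so we may take $u=gN$. Orthogonality of characters gives
\[
\sum_{c\in\mathcal H}p_c
=\frac1{k+1}\sum_{y\in\mathcal H^\perp}\Bigl(\bigotimes_{i=1}^k\bigl(e_0+(-1)^{y_i}e_1\bigr)\Bigr)\otimes e_0^{\otimes(d-k)}.
\]
So we may take $h=k+1\le\varepsilon g$.

\paragraph{Step 3: The case $d<k$.}
Now $n_{d-2}\ge M^{1/k}\ge m/\varepsilon$ for large $M$. For $\xi\in Z_{m,3}$, with coordinates represented in $\{0,\dots,m-1\}$, put
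\[
p_\xi=e_0^{\otimes(d-3)}\otimes e_{\xi_1}\otimes e_{\xi_2}\otimes e_{\xi_3}.
\]
Then $g=m^2$, and Lemma~\ref{lem:conv} allows $h=2m\le\varepsilon g$.

The space $T_{p_\xi}$ contains $p_\xi$. It also contains the coordinate tensors obtained by changing one of the first $d-3$ indices to a nonzero value, or one of the last three to a value at least $m$. These are $N-3(m-1)$ tensors in all. Each of them determines $\xi$, because any changed position can be recognized and two coordinates of $\xi$ determine the third. So we may take $u=g\,(N-3(m-1))$. Since $N\ge3(n_{d-2}-1)$ and $m-1\le\varepsilon(n_{d-2}-1)$, we have $u\ge(1-\varepsilon)gN$. \hfill$\square$

\paragraph{Proof of \eqref{eq:qubits}.}
Let $d=2^j-1\ge3$ and let all sides equal $2$. Use the configuration of Step 2 with $k=d$. Its tangent spaces are independent and have total dimension $gN=2^d$, so they span $V$. Its sum has rank at most $d+1$. Lemma~\ref{lem:linear} gives the upper bound, and \eqref{eq:count} gives the lower bound. \hfill$\square$

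\section{Proof of Theorem~\ref{thm:waring}}
\label{app:waring}

Here $N=n$ and $D=\binom{n+d-1}{d}$. We may assume that $n\ge4$. The lower bound in part (a) is \eqref{eq:count}.

\paragraph{Step 1: Collinear points.}
Let $x_1,x_2$ be two of the variables, and put
\[
p_j=(-1)^j\binom{d+1}{j}(x_1+jx_2)^d,\qquad 0\le j\le d+1.
\]
The $(d+1)$st finite difference of a polynomial of degree $d$ vanishes, so $\sum_jp_j=0$. The powers $(x_1+jx_2)^{d-1}$ span the forms of degree $d-1$ in $x_1,x_2$. Hence $\sum_jT_{p_j}$ is spanned by the monomials of degree $d$ that have degree at least $d-1$ in $x_1,x_2$. There are $(d+1)+(n-2)d=(n-1)d+1$ of them. Proposition~\ref{prop:replicate}, with $g=d+2$, $h=0$ and $u=(n-1)d$, gives
\begin{equation}
C^*\le\Bigl(1+\frac2d\Bigr)\frac{n}{n-1}+\frac{(d+2)^2n^2}{D}.
\label{eq:line}
\end{equation}
For fixed $n\ge4$ we have $D\ge d^3/6$, so the last term tends to zero as $d\to\infty$. This proves part (b).

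When $d$ increases by one, $D$ is multiplied by $(n+d)/(d+1)$, and
\[
\frac{n+d}{d+1}\ge\frac{d+4}{d+1}\ge\Bigl(\frac{d+3}{d+2}\Bigr)^2.
\]
The last term of \eqref{eq:line} is therefore largest at $d=3$, where it is at most $150/n$. So for all $d\ge3$ and $n\ge4$,
\begin{equation}
C^*\le\Bigl(1+\frac2d\Bigr)\frac{n}{n-1}+\frac{150}{n}.
\label{eq:uniform}
\end{equation}

\paragraph{Step 2: A configuration for fixed degree.}
Fix $d\ge3$ and $m\ge1$, and let $n>dm$. Label $dm$ of the variables as $x_{i,y}$, with $1\le i\le d$ and $y\in\Z_m$. For $\xi\in Z_{m,d}$, put
\[
\ell_\xi=x_{1,\xi_1}+\dots+x_{d,\xi_d},\qquad p_\xi=\ell_\xi^d.
\]
There are $g=m^{d-1}$ such forms. The monomial $x_{1,\xi_1}\cdots x_{d-1,\xi_{d-1}}$ occurs in $\ell_\xi^{d-1}$, and in no $\ell_{\xi'}^{d-1}$ with $\xi'\ne\xi$. The powers $\ell_\xi^{d-1}$ are therefore linearly independent. So are their products with the $n-dm$ remaining variables, and we may take $u=g(n-dm)$.

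\paragraph{Step 3: The rank of the sum.}
A product of $d$ linear forms has Waring rank at most $2^d$ over either field, by the polarization identity
\[
\ell_1\cdots\ell_d=\frac1{2^d\,d!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,(\epsilon_1\ell_1+\dots+\epsilon_d\ell_d)^d.
\]
By the multinomial theorem, $\sum_\xi p_\xi$ is a linear combination of the forms
\[
F_\nu=\sum_{\xi\in Z_{m,d}}\ \prod_{i=1}^dx_{i,\xi_i}^{\nu_i},
\qquad \nu\in\Z_{\ge0}^d,\quad \nu_1+\dots+\nu_d=d.
\]
The number of these forms depends only on $d$. For $\nu=(1,\dots,1)$, Lemma~\ref{lem:conv} writes $F_\nu$ as a sum of at most $(d-1)m$ products of $d$ linear forms.

Every other $\nu$ has a zero entry, so its support $S$ has at most $d-1$ elements. Each choice of $(\xi_i)_{i\in S}$ then extends to exactly $m^{d-1-|S|}$ elements of $Z_{m,d}$, and
\[
F_\nu=m^{d-1-|S|}\prod_{i\in S}\ \sum_{y\in\Z_m}x_{i,y}^{\nu_i}.
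\]
A factor with $\nu_i=1$ is a single linear form. At most $\lfloor d/2\rfloor\le d-2$ factors have $\nu_i\ge2$. Expanding only those writes $F_\nu$ as a sum of at most $m^{d-2}$ products of $d$ linear forms. Since $m\le m^{d-2}$, we conclude that $\sum_\xi p_\xi$ has rank at most $h=b_d\,m^{d-2}$, where $b_d$ depends only on $d$.

\paragraph{Step 4: Uniformity in the degree.}
Proposition~\ref{prop:replicate} and the inequality $D\ge n^3/6$ give
\[
C^*\le\Bigl(1+\frac{b_d}{m}\Bigr)\Bigl(\frac{n}{n-dm}+\frac{6m^{2d-2}}{n}\Bigr).
\]
Letting $n\to\infty$ and then $m\to\infty$ shows that $C^*\to1$ for each fixed $d\ge3$.

Now let $\varepsilon>0$. By \eqref{eq:uniform}, once $n$ is large we have $C^*\le1+\varepsilon$ for all $d\ge4/\varepsilon$ simultaneously. Only finitely many degrees remain, and the previous paragraph applies to each of them. This proves part (a). \hfill$\square$

\end{document}
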